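# Stopping Time versus Sensitivity: The Price of Differentiable Acceleration in Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Training an optimizer by backpropagating through its stopping time requires a method that is fast and whose iterates have moderate derivatives. We determine how far these requirements are compatible for $L$-smooth convex minimization in $\mathbb R^d$. Let $\kappa=LR^2/\varepsilon$, where $R$ bounds the initial distance and $\varepsilon$ is the target error. We consider all randomized methods whose updates are continuously differentiable functions of the observed values and gradients. For an expected stopping time $T\ge 8\sqrt\kappa$, the least possible root-mean-square sensitivity of the stopped iterate to the initial point is
$$\min\{e^{\Theta(\kappa/T)},\ \sqrt d\,\},$$
up to constant factors and a factor $\kappa^{\pm3}$ in the second term. The lower bound holds on average over the initial point, the random seed and the direction of perturbation. Thus in high dimension, a speedup by a factor $K$ over gradient descent costs a sensitivity of $e^{\Theta(K)}$. The cost stops growing near $\sqrt d$: we construct a smooth randomized method with the optimal expected stopping time $O(\sqrt\kappa)$ whose Jacobians are polynomially bounded in $d$ and $\kappa$ on every run.

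## 1 Introduction

An optimizer is usually judged by the number of iterations it needs to reach a target. Xie, Fong, Yuan and Wen [1] proposed to minimize this number directly by gradient-based training. They assign a sensitivity to the stopping time, compute it by an adjoint recursion, and use it for learning to optimize and for online tuning.

The adjoint recursion applies the Jacobian of the stopped iterate, so the approach depends on the size of that Jacobian. On smooth convex problems the two classical methods lie at opposite extremes. Gradient descent needs $O(\kappa)$ iterations and its Jacobians are contractions. Nesterov's method [14] needs $O(\sqrt\kappa)$ iterations and its Jacobians can be exponentially large [4]. A learned optimizer may be nonlinear, randomized and have unlimited memory, and it only has to be fast in expectation. Can it accelerate and still be differentiated?

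We answer this question for every dimension and every time budget from the accelerated rate upward. The results concern methods with continuously differentiable updates, and the sensitivity to the initial point.

- **A lower bound for all such methods.** An expected stopping time $T\ge\sqrt\kappa$ forces a root-mean-square sensitivity of at least $c\min\{e^{c\kappa/T},\kappa^{-3}\sqrt d\}$. In particular, the rate of gradient descent is optimal among methods of bounded sensitivity, already in dimension polynomial in $\kappa$.
- **Two methods that attain it.** Infrequent momentum steps attain the exponential term, up to the constant in the exponent. A gated randomized rounding of Nesterov's method attains the $\sqrt d$ term, up to a power of $\kappa$, with expected stopping time $O(\sqrt\kappa)$.
- **Consequences for stopping-time gradients.** Up to a power of $\kappa$, the lower bound passes to the worst-case size of the adjoint vector of [1]. For the gated method, backpropagation gives an unbiased and polynomially bounded gradient of the expected iteration count, averaged over targets in $[\varepsilon,2\varepsilon]$.

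### 1.1 Related Work

**Stopping Time as an Objective.** The sensitivity in [1] is justified by comparison with an ODE, with an error constant that is exponential in the time horizon. Related surrogate gradients have been developed for restart times [2], and per-instance iteration counts have been formulated as a minimum-time control problem [3]. Our question is how large the derivatives must be for any fast method.

**Stability of Accelerated Methods.** Chen, Jin and Yu [6] proved polynomial trade-offs between uniform stability and convergence. Attia and Koren [4] showed that Nesterov's method is exponentially unstable, using objectives whose curvature changes from one iterate to the next. They asked whether another accelerated method is polynomially stable. Exponential sensitivity is also known for mirror descent [9].

Regularization gives nearly optimal methods that are stable under perturbations of a prescribed size [5, 8]. In particular, [8] refutes a conjecture of Ahn et al. [7] that optimal reproducibility requires $\Omega(1/\varepsilon)$ gradients. For perturbations of size $\delta$, the cost of these methods grows with $\log(1/\delta)$, so they give no bound on derivatives. Theorem 2 shows that the $\Omega(1/\varepsilon)$ barrier does hold for derivatives in our model.

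**Unrolled Differentiation.** Exploding gradients are a documented obstacle to training learned optimizers [10, 11]. Transient growth of unrolled Jacobians has been analyzed for quadratics [12] and for contractive iterations [13]. Our lower bound assumes no particular architecture.

**Tools.** We use conditioning of Haar matrices as in [22], and a three-circles argument of the kind used in [23]. The upper bounds use the potential function of [16] and its inexact version [17]. Applying momentum around an inner loop is a known design [18, 19]. Ball carving comes from [20], and randomized rounding is used for replicability in [21]. Averaging over a threshold before differentiating is a form of smoothed perturbation analysis [25].

## 2 Stopping Time and Sensitivity

Fix $d,L,R,\varepsilon$ with $\kappa=LR^2/\varepsilon\ge1$. Let $\mathbb B\subset\mathbb R^d$ be the closed ball of radius $R/2$ about the origin. Let $\mathcal F$ be the set of convex $C^2$ functions with $L$-Lipschitz gradient and a minimizer $x^\star\in\mathbb B$. Write $f^\star=\min f$. The letters $c,C$ denote positive absolute constants.

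A *differentiable method* draws a seed $\omega$ and iterates
$$x_{k+1}=x_k-\mathcal A_k\big(\omega;\,f(x_0),\nabla f(x_0),\dots,f(x_k),\nabla f(x_k)\big).\tag{1}$$
Each $\mathcal A_k$ is measurable, and for fixed $\omega$ it is $C^1$ in the remaining arguments. It may depend on all the problem constants. We assume no bound on its derivatives and no span condition.

**Examples.** The model contains momentum methods, Adam with the stabilizer under the square root, smooth rules for adapting the learning rate, and recurrent learned optimizers with smooth activations.

**Dependence on the position.** The update (1) does not read the absolute position. A method that does, started at the origin on $f(\cdot+x_0)$, defines a method of the form (1) after its iterates are shifted by $x_0$. For such a method, our results describe the sensitivity to a translation of the objective.

**Definition 1 (Stopping Time and Sensitivity).** Let $D_k=\partial x_k/\partial x_0$, and set
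$$N(t)=\min\{k: f(x_k)-f^\star\le t\},\qquad \mathcal S=\sup_{t\in[\varepsilon,2\varepsilon]}\frac{\|D_{N(t)}\|_F}{\sqrt d}.$$
The supremum runs over targets with $N(t)<\infty$. As in [1], the stopping index is held fixed when differentiating.

The quantity $\|D_k\|_F/\sqrt d$ is the root-mean-square amplification of a uniformly random unit perturbation.

**Definition 2 (Optimal Sensitivity).** A method *achieves* $(T,S)$ if, for every $f\in\mathcal F$,
$$\mathbb E\,N(\varepsilon)\le T,\qquad \mathbb E\,\mathcal S^2\le S^2.\tag{2}$$
The expectations are over the seed and an independent $x_0$ uniform on $\mathbb B$. Let $S^\star(T)$ be the infimum of those $S$ for which some differentiable method achieves $(T,S)$.

**Theorem 1 (Optimal Trade-off).** *For all $d\ge1$, $\kappa\ge1$ and $T\ge8\sqrt\kappa$,*
$$c\min\big\{e^{c\kappa/T},\ \kappa^{-3}\sqrt d\big\}\ \le\ S^\star(T)\ \le\ C\min\big\{e^{C\kappa/T},\ \kappa^{3}\sqrt d\big\}.$$

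In high dimension, order $\sqrt\kappa$ is the optimal complexity even without a constraint on sensitivity [15]. For $d\ge\kappa^{12}$, the theorem says that
$$1+\log S^\star(T)\asymp 1+\min\{\kappa/T,\ \log d\}.$$
It follows by combining Theorems 2, 3 and 4 below.

### 2.1 A Lower Bound for Every Differentiable Method

**Theorem 2 (Lower Bound).** *If a differentiable method achieves $(T,S)$ with $T\ge\sqrt\kappa$, then*
$$S\ge c\min\big\{e^{c\kappa/T},\ \kappa^{-3}\sqrt d\big\}.$$
*The same holds for a fixed integer horizon $T\ge\sqrt\kappa$, if (2) is replaced by $\mathbb E f(x_T)-f^\star\le\varepsilon$ and $\mathbb E\|D_T\|_F^2\le dS^2$.*

The proof, in Appendix A, associates a polynomial with an arbitrary nonlinear method. Run the method on a randomly rotated quadratic and choose an eigenvector orthogonal to all iterates. Replace its eigenvalue by $z$ in the chain rule, and let $p(z)$ be the average derivative along this eigenvector. Translation equivariance gives $p(0)\approx1$. Convergence makes $p$ small on the spectrum, unless the sensitivity is nearly $\sqrt d$. The polynomial must then be exponentially large somewhere on a small complex disc.

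To detect this growth, we add fine oscillations to the objective. They barely move the iterates, but they give the Hessians at distinct iterates independent fluctuations. The mean square of the resulting Jacobian controls $p$ on the whole disc.

### 2.2 Two Methods That Attain the Bound

Both methods start from $y_1=z_0=x_0$ and use the extrapolation
$$y_{j+1}=z_j+\tfrac{j-1}{j+2}(z_j-z_{j-1}).\tag{3}$$
Gradient steps never amplify a perturbation, so the first method extrapolates as rarely as the budget allows.

> **Algorithm 1: Sparse Momentum**
>
> 1. Set $K=\lceil8\kappa/T\rceil$ and $\ell=\lfloor T/(2K)\rfloor$.
> 2. For $j=1,\dots,K$, obtain $z_j$ from $y_j$ by $\ell$ gradient steps of size $1/L$. If $j<K$, move to $y_{j+1}$ by (3).
> 3. Remain at $z_K$.

Every gradient step and every extrapolation counts as an iteration.

**Theorem 3 (Dimension-Free Sensitivity).** *Let $T\ge8\sqrt\kappa$. For all $f\in\mathcal F$ and $x_0\in\mathbb B$, Algorithm 1 satisfies $N(\varepsilon)\le T$ and $\|D_k\|\le3^{8\kappa/T}$ for all $k$.*

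The second method rounds each gradient, which stops small perturbations from propagating. Rounding is discontinuous, so a gate must switch the method off before it meets a discontinuity.

**Proposition 1 (Gated Rounding).** *For $h>0$ and $\vartheta\in(0,1]$, there is a random pair of maps $Q:\mathbb R^d\to\mathbb R^d$ and $\gamma\in C^\infty(\mathbb R^d,[0,1])$ such that:*

1. *$\|Q(g)-g\|\le h$ and $\|\nabla\gamma(g)\|\le8d/(\vartheta h)$ for all $g$;*
2. *$Q$ is constant near every point where $\gamma>0$;*
3. *$\mathbb P(\gamma(g)=1)\ge1-\vartheta$ for every fixed $g$.*

A partly open gate has a large derivative, and these derivatives must not multiply along the run. We therefore nest the gates, so that one begins to open only when all earlier ones are fully open. Fix a smooth $\zeta:\mathbb R\to[0,1]$ with $\zeta=0$ on $(-\infty,\frac14]$, $\zeta=1$ on $[\frac34,\infty)$ and $|\zeta'|\le3$.

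> **Algorithm 2: Gated Acceleration**
>
> 1. Set $K=\lceil\sqrt{8\kappa}\rceil$. Draw independent pairs $(Q_j,\gamma_j)$, $j\le K$, with $h=LR/(2K^2)$ and $\vartheta=K^{-2}$.
> 2. For $j=1,\dots,K$:
>    - set $g_j=\nabla f(x_{j-1})$ and $z_j=y_j-Q_j(g_j)/L$;
>    - define $y_{j+1}$ by (3) if $j<K$, and set $y_{K+1}=z_K$;
>    - set $\Gamma_j=\prod_{i\le j}\zeta\big(K\gamma_i(g_i)-j+1\big)$;
>    - set $x_j=x_0+\Gamma_j\,(y_{j+1}-x_0)$.
> 3. Continue from $x_K$ with gradient steps of size $1/L$.

**Theorem 4 (Acceleration with Polynomial Sensitivity).** *Algorithm 2 is a differentiable method with $C^\infty$ updates. For all $f\in\mathcal F$ and $x_0\in\mathbb B$, it satisfies $\mathbb E_\omega N(\varepsilon)\le8\sqrt\kappa$. Moreover, for every seed, $N(\varepsilon)\le7\kappa$ and $\|D_k\|_F\le C\kappa^3d$ for all $k$.*

On rare seeds the gates close and the method runs at the speed of gradient descent. An objective based on the expected stopping time tolerates these runs. The proofs are in Appendix B.

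## 3 Applications to Differentiable Stopping Time

### 3.1 The Size of the Adjoint

For the criterion $f-f^\star$ and unit time step, the sensitivity defined in [1] is
$$\frac{\partial N}{\partial x_0}=\frac{D_N^\top\nabla f(x_N)}{f(x_{N-1})-f(x_N)}.$$
The numerator is the final state of the adjoint recursion. It involves only one direction of $D_N$, but a method cannot always keep its instability out of that direction.

**Proposition 2 (Adjoint Lower Bound).** *Suppose a differentiable method satisfies the time bound in (2) with $T\ge\sqrt\kappa$. Suppose also that $\|D_{N(t)}^\top\nabla f(x_{N(t)})\|\le M\cdot LR$ for all seeds, $f\in\mathcal F$, $x_0\in\mathbb B$ and $t\in[\varepsilon,2\varepsilon]$ with $N(t)<\infty$. Then*
$$1+\kappa^{5/2}M\ \ge\ c\min\big\{e^{c\kappa/T},\ \kappa^{-3}\sqrt d\big\}.$$

### 3.2 An Unbiased Gradient at the Accelerated Rate

Let $\bar N=\varepsilon^{-1}\int_\varepsilon^{2\varepsilon}N(t)\,dt$ be the integer iteration count averaged over targets. Let $\mu_k=\min_{j\le k}f(x_j)-f^\star$.

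**Proposition 3 (Exact Gradient).** *Run Algorithm 2 on $f\in\mathcal F$. For every seed, $\bar N$ is Lipschitz in $x_0\in\mathbb B$ with constant $C\kappa^{9/2}d/R$. For almost every $x_0$,*
$$\nabla_{x_0}\bar N=\frac1\varepsilon\sum_{k:\ \varepsilon<\mu_k<2\varepsilon}\nabla_{x_0}\mu_k\quad\text{almost surely},\qquad \nabla_{x_0}\mathbb E_\omega\bar N=\mathbb E_\omega\nabla_{x_0}\bar N.$$

This gradient takes one backward pass and requires no small-step approximation. Both propositions are proved in Appendix C.

## 4 Conclusion

For differentiable first-order methods on smooth convex problems, the sensitivity needed for a speedup grows exponentially with that speedup until it reaches about $\sqrt d$. At that level, up to a power of $\kappa$, full acceleration is available in expected stopping time.

The results have limits. The lower bound concerns the initial point or a translation of the objective. No such bound can hold for an arbitrary hyperparameter, which might have no effect on the run. The hard objectives have very large third derivatives, so a bound on those derivatives could change the answer. The absolute constants are poor. Algorithm 2 establishes what is possible and is not proposed for practical use. We leave open the exact power of $\kappa$ in the second regime, and whether a deterministic method can attain that regime.

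## Appendix A: Proof of Theorem 2

Rescale so that $L=1$ and $R=2$. Then $\mathbb B$ is the unit ball and $\varepsilon=4/\kappa$. For a small absolute constant $c_0$, set
$$n=\lceil10^5T\rceil,\qquad a=10^5\varepsilon,\qquad b=\min\Big\{\frac{c_0\kappa}{n},\ \log\frac{c_0d}{\kappa^6}\Big\},\qquad \rho=8ab^2.$$
It suffices to prove $S\ge e^{b/2}/400$. The function $f=0$ shows that $S\ge1$, so we may assume $b\ge3$. Since $n\ge\sqrt\kappa$, for small $c_0$ we then have
$$n\le\kappa,\qquad d\ge\kappa^6/c_0,\qquad 72a\le\rho\le\tfrac14,\qquad n\rho\le Cc_0b.\tag{4}$$
In this appendix the constants $C$ do not depend on $c_0$.

### A.1 A polynomial inequality

**Lemma 1.** *There are $r\le4n+2$ points $\lambda_1,\dots,\lambda_r\in[a,\rho]$, not necessarily distinct, with the following property. If a real polynomial $p$ of degree at most $n$ satisfies $p(0)\ge\frac12$ and $|p(z)|\le e^b/8$ for all complex $|z|\le\rho$, then*
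$$\frac1r\sum_{i=1}^rp(\lambda_i)^2\ge\frac1{128}.$$

*Proof.* Let $z(\xi)=a+\frac\rho8(2+\xi+\xi^{-1})$. This maps the unit circle into $[a,\rho]$, and the annulus $1\le|\xi|\le e$ into the disc $|z|\le\rho$. It vanishes at $\xi=-e^s$, where $\sinh(s/2)=1/(2b)$, so $s\le1/b$.

If $|p|\le\frac18$ on $[a,\rho]$, Hadamard's three-circles theorem applied to $8p(z(\xi))$ gives $4\le8p(0)\le e^{bs}\le e$, which is false. Hence $\max_{[a,\rho]}p^2\ge1/64$.

The admissible polynomials form a compact convex set. By the minimax theorem, a single probability measure $\nu$ on $[a,\rho]$ satisfies $\int p^2d\nu\ge1/64$ for all of them. By Carathéodory's theorem, applied to the first $2n$ moments, we may take $\nu$ to have at most $2n+1$ atoms. List each atom $\lambda$ exactly $\lceil(2n+1)\nu(\{\lambda\})\rceil$ times. ∎

### A.2 The hard objectives

**The quadratic part.** Split the coordinates into $r+1$ blocks, with projections $P_0,\dots,P_r$. The blocks $1,\dots,r$ have size $m_1=\lfloor d/(2r)\rfloor\ge d/(4r)$, and block $0$ has size $m\ge d/2$. Let $U$ be a Haar orthogonal matrix, and set
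$$\Pi_i=UP_iU^\top,\qquad H=\rho\,\Pi_0+\sum_{i\ge1}\lambda_i\Pi_i.$$

**A generic perturbation.** Let $\mathcal W$ be the finite-dimensional space spanned by the quadratic forms and the functions $P(x)e^{-\|x\|^2}$, where $P$ is a polynomial of degree at most $2n+1$. Values and gradients at any $n+1$ distinct points $y_j$ can be prescribed within $\mathcal W$. To see this, use affine multiples of $\prod_{l\ne j}\|x-y_l\|^2$.

Give $\mathcal W$ the norm $|w(0)|+\|\nabla w(0)\|+\sup\|\nabla^2w\|$. Draw $w$ uniformly from its ball of radius $\delta$, and put
$$f^0(x)=\tfrac12x^\top Hx+w(x).$$
Given $U$, the function $f^0$ has a density on $\mathcal W$. This will let us handle methods that repeat a query.

**The oscillations.** Fix an even smooth $\chi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Let $\phi$ be the function supported in $(-1,1)$ with
$$\phi''(u)=\tfrac14\big(\chi(u/\rho)-\rho\chi(u)\big).$$
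It exists because the right side is even and has integral zero.

From a unit-rate Poisson process on $\mathbb R$, keep the points with no other point within distance $2$. Let $\psi$ be the sum of the translates of $\phi$ to these points. The process $\psi$ is stationary, has finite range of dependence, and has each derivative bounded by a deterministic constant. Moreover,
$$-\tfrac\rho4\le\psi''\le\tfrac14,\qquad \mathbb E\psi''(0)=0,\qquad \sigma^2:=\mathbb E\psi''(0)^2=e^{-4}\!\int(\phi'')^2\ge\frac{\rho}{4000}.$$

Let $v_1,\dots,v_m$ and $v_{m+1},\dots,v_{2m}$ be two independent uniformly random orthonormal bases of the range of $\Pi_0$. With independent copies $\psi_i$ of $\psi$, set
$$f^\eta=f^0+\Psi_\eta,\qquad \Psi_\eta(x)=\eta^2\sum_{i=1}^{2m}\psi_i\big(\langle v_i,x\rangle/\eta\big).$$
Then $-\frac\rho2\Pi_0\preceq\nabla^2\Psi_\eta\preceq\frac12\Pi_0$. For all $\delta>0$ and $\eta\ge0$ below a threshold independent of the method,
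$$\tfrac a2I\preceq\nabla^2f^\eta\preceq(1-a)I,\qquad f^\eta(x)\ge\tfrac a4\|x\|^2-\tfrac\varepsilon{10},\qquad f^\eta(0)\le\tfrac\varepsilon{10}.\tag{5}$$
Thus $f^\eta\in\mathcal F$ and $|\min f^\eta|\le\varepsilon/10$. All these random objects are drawn independently of $(\omega,x_0)$.

**A continuous output.** Consider a run on $f=f^\eta$. For a level $s$, let $k(s)$ be the first $k\le n$ with $f(x_k)\le s$, and let $k(s)=0$ if there is none. Let $\pi_k$ be the probability that $k(s)=k$, for $s$ uniform on $[4\varepsilon/3,5\varepsilon/3]$. Define
$$\bar x=\sum_k\pi_kx_k,\qquad \bar D=\sum_k\pi_kD_k,\qquad \mathcal G=\max_{k:\,\pi_k>0}\|D_k^\top\nabla f(x_k)\|.$$

If the level is reached, then $k(s)=N(t)$ for some $t\in[\varepsilon,2\varepsilon]$, and $\|x_{k(s)}\|^2\le8\varepsilon/a$ by (5). Otherwise $N(\varepsilon)>n$, an event of probability at most $10^{-5}$. In both cases $\|x_{k(s)}\|\le1$ and $\|\nabla f(x_{k(s)})\|\le2$. Since $S\ge1$, it follows from (2) that
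$$\mathbb E\|\bar x\|^2\le10^{-4},\qquad \mathbb E\|\bar D\|_F^2\le2dS^2,\qquad \mathbb E\,\mathcal G^2\le8dS^2.\tag{6}$$

Let $F$ be the distribution function of $s$, and put $F_k=F(\min_{j\le k}f(x_j))$. Then $\pi_k=F_{k-1}-F_k$ for $k\ge1$, and $\pi_0=1-F_0+F_n$. For almost every $x_0$, the gradient of $F_k$ is either zero or $(3/\varepsilon)D_j^\top\nabla f(x_j)$ for some $j$ with $\pi_j>0$. Also, $\nabla\pi_k=0$ almost everywhere on $\{\pi_k=0\}$. Hence $\bar x$ is Lipschitz on $\mathbb B$, and almost everywhere
$$\Big|\operatorname{tr}\Pi_i\Big(\frac{\partial\bar x}{\partial x_0}-\bar D\Big)\Big|=\Big|\sum_k\langle\Pi_ix_k,\nabla\pi_k\rangle\Big|\le\frac{6(n+1)\mathcal G}{\varepsilon}.\tag{7}$$

For the fixed-horizon statement, take $\pi_T=1$ and set $\mathcal G=0$. Then (6) and (7) hold again. From here on, the hypotheses are used only through these two estimates.

### A.3 Linearization

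Unless marked with $\eta$, all quantities now refer to the run on $f^0$. By the chain rule,
$$D_k=I+\sum_{l<k}\big(\alpha_{kl}\nabla f^0(x_l)^\top+A_{kl}\nabla^2f^0(x_l)\big)D_l.\tag{8}$$
Here $\alpha_{kl}$ and $A_{kl}$ are the partial derivatives of $x_k-x_0$ with respect to the $l$-th observed value and gradient. They are continuous functions of the observations.

Let $k^*$ be the first index with $x_{k^*}=x_k$, and let $\mathcal I=\{k^*:k\le n\}$. Given matrices $\Delta=(\Delta_j)_{j\in\mathcal I}$, let $D_k(\Delta)$ solve (8) with each $\nabla^2f^0(x_l)$ replaced by $\nabla^2f^0(x_l)+\Delta_{l^*}$. Put $\bar D(\Delta)=\sum_k\pi_kD_k(\Delta)$.

**Lemma 2.** *Almost surely there are matrices $G_{kj}$, $j\in\mathcal I$, which vanish for $j\ge k$ and satisfy, for all $\Delta$,*
$$D_k(\Delta)=D_k+\sum_{j\in\mathcal I}G_{kj}\Delta_jD_j(\Delta).\tag{9}$$
*Moreover, $x_k^\eta=x_k+O(\eta)$ and $x_k^\eta-x_{k^*}^\eta=o(\eta)$ as $\eta\to0$, uniformly in the $\psi_i$.*

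*Proof.* Let $B_{kl}$ be the derivative of $x_k$ with respect to an error added to the $l$-th observed gradient, including its effect on later queries. It vanishes for $l\ge k$. Set $G_{kj}=\sum_{l:\,l^*=j}B_{kl}$.

For a fixed seed, $(x_0,f^0)\mapsto x_k-x_j$ is $C^1$ on $\mathbb R^d\times\mathcal W$. Its derivative therefore vanishes almost everywhere on its zero set. So almost surely $x_k$ and $x_{k^*}$ have the same derivative in $(x_0,f^0)$.

Varying $x_0$ gives $D_k=D_{k^*}$. Next vary $f^0$ by an element of $\mathcal W$ with value zero at all iterates, an arbitrary gradient at $x_j$, and gradient zero at the other distinct iterates. This gives $G_{kj}=G_{k^*j}$.

Linearity of (8) gives
$$D_k(\Delta)=D_k+\sum_{l<k}B_{kl}\Delta_{l^*}D_l(\Delta).$$
Suppose $D_l(\Delta)=D_{l^*}(\Delta)$ for all $l<k$. Then this identity becomes (9), whose right side is the same for $k$ and $k^*$. Induction proves (9).

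Finally, $\Psi_\eta=O(\eta^2)$ and $\nabla\Psi_\eta=O(\eta)$ uniformly, so
$$x_k^\eta=x_k+\sum_{l<k}B_{kl}\nabla\Psi_\eta(x_l^\eta)+o(\eta).$$
The map $\nabla\Psi_\eta$ is $1$-Lipschitz. By the same induction, the sum equals $\sum_jG_{kj}\nabla\Psi_\eta(x_j^\eta)+o(\eta)$. The main term is the same for $k$ and $k^*$. ∎

A *chain* is a sequence $\mathbf j=(j_1<\dots<j_q)$ in $\mathcal I\cap[0,n-1]$ with $q\ge1$. Write $\bar G_j=\sum_k\pi_kG_{kj}$. Iterating (9) gives
$$\bar D(\Delta)=\bar D+\sum_{\mathbf j}\bar G_{j_q}\Delta_{j_q}G_{j_qj_{q-1}}\cdots G_{j_2j_1}\Delta_{j_1}D_{j_1}.\tag{10}$$
Define
$$Y_{\mathbf j}=m^{-(q+1)/2}\,\|\bar G_{j_q}\Pi_0\|_F\,\|\Pi_0D_{j_1}\|_F\prod_{l<q}\|\Pi_0G_{j_{l+1}j_l}\Pi_0\|_F,$$
$$\Sigma^2=\frac{\|\bar D\|_F^2}{m}+\sum_{\mathbf j}\Big(\frac{\sigma^2}{16}\Big)^{q}Y_{\mathbf j}^2.$$

### A.4 The oscillations detect every chain

**Lemma 3.** $\mathbb E\,\Sigma^2\le4S^2$.

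*Proof.* The law of $(v_i,f^0)$ is absolutely continuous with respect to the product of the uniform measure on the sphere of $\mathbb R^d$ and Lebesgue measure on $\mathcal W$. The iterates depend only on $(\omega,x_0,f^0)$. Hence almost surely $\langle v_i,x_j-x_k\rangle\ne0$ whenever $x_j\ne x_k$.

Condition on everything except the $\psi_i$. By Lemma 2, $\langle v_i,x_k^\eta\rangle/\eta$ lies in a deterministic window of bounded length around $\langle v_i,x_k\rangle/\eta$. As $\eta\to0$, the windows of distinct iterates move arbitrarily far apart. For small $\eta$, the restrictions of the $\psi_i$ to these windows are therefore independent.

For $j\in\mathcal I$, the point $x_j^\eta$ depends only on the windows of earlier iterates. By stationarity, the variables
$$\xi_{ij}=\psi_i''\big(\langle v_i,x_j^\eta\rangle/\eta\big),\qquad i\le2m,\quad j\in\mathcal I,$$
are independent copies of $\psi''(0)$.

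Put $\Delta_j=\sum_i\xi_{ij}v_iv_i^\top$. Lemma 2 and the bound on $\psi'''$ give
$$\nabla^2f^\eta(x_k^\eta)=\nabla^2f^0(x_k)+\Delta_{k^*}+o(1).$$
The coefficients of (8) and the weights $\pi_k$ are continuous in the observations. Thus $\bar D^\eta=\bar D(\Delta)+o(1)$ uniformly. Fatou's lemma and (6) yield
$$\mathbb E\|\bar D(\Delta)\|_F^2\le2dS^2\le4mS^2.\tag{11}$$

The monomials $\xi_{i_1j_1}\cdots\xi_{i_qj_q}$ are orthogonal. By (10),
$$\mathbb E_\xi\|\bar D(\Delta)\|_F^2=\|\bar D\|_F^2+\sum_{\mathbf j}\sigma^{2q}\sum_{i_1,\dots,i_q}\|\bar G_{j_q}v_{i_q}\|^2\,\|D_{j_1}^\top v_{i_1}\|^2\prod_{l<q}\langle v_{i_{l+1}},G_{j_{l+1}j_l}v_{i_l}\rangle^2.$$
Keep only the $m^q$ tuples that start in the first basis and alternate between the two bases. In such a tuple, any two consecutive vectors are independent and uniform on the unit sphere of the range of $\Pi_0$.

For $v$ uniform on the unit sphere of $\mathbb R^m$ and any matrix $B$,
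$$\mathbb E\log\|Bv\|^2\ge\log\frac{\|B\|_F^2}{4m}.\tag{12}$$
Indeed, the singular value decomposition and concavity of the logarithm reduce (12) to the case of a single coordinate. With $g$ standard Gaussian in $\mathbb R^m$, that case reads $\mathbb E\log g_1^2-\mathbb E\log\|g\|^2\ge-\log4-\log m$, which holds because $\mathbb E\log g_1^2>-1.28$.

Now apply $\mathbb EX\ge\exp\mathbb E\log X$ to each retained term. Use (12) once for each end factor and twice for each middle factor. The average of the term over the bases is at least $(4m)^{-2q}m^{q+1}Y_{\mathbf j}^2$. Summing shows that the left side of (11) is at least $m\,\mathbb E\Sigma^2$. ∎

**Fixing the seed.** By (6) and Lemma 3, for each small $\delta$ the variable
$$10^4\|\bar x\|^2+\frac{\Sigma^2+\mathcal G^2/d}{12S^2}$$
has mean at most $2$. Apply Fatou's lemma to its conditional mean given $\omega$, along a sequence $\delta\to0$. We obtain one seed for which, for arbitrarily small $\delta$,
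$$\mathbb E\|\bar x\|^2\le3\cdot10^{-4},\qquad \mathbb E\big[\Sigma^2+\mathcal G^2/d\big]\le36S^2.\tag{13}$$
Fix this seed and consider only these $\delta$.

### A.5 The polynomial of a method

Let $\tau=(d+2)(1-\|x_0\|^2)/2$. Direct integration gives $\mathbb E\tau=1$ and $\mathbb E\tau^2\le2$. Hence $\mathbb E[\tau\Sigma]\le9S$ and $\mathbb E[\tau\mathcal G]\le9S\sqrt d$.

Let $E_i$ be the subspace of the range of $\Pi_i$ orthogonal to $x_0,\dots,x_n$. It has codimension at most $n+1$ in that range, and by (4) at least half its dimension. Given $(U,w,x_0)$, draw independent uniform unit vectors $u_i\in E_i$ for $0\le i\le r$.

Write $\bar D[A]$ for $\bar D(\Delta)$ with every $\Delta_j=A-H$. Define
$$p(z)=\mathbb E\Big[\tau\,u_0^\top\bar D\big[H+(z-\rho)u_0u_0^\top\big]u_0\Big].$$
By (10), this is a real polynomial of degree at most $n$.

**Lemma 4.** *If $c_0$ and then $\delta$ are small enough:*

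1. *$p(0)\ge\frac12$;*
2. *$|p(z)|\le45Se^{b/2}$ for complex $|z|\le\rho$;*
3. *$\big|p(\lambda_i)-\mathbb E[\tau\,u_i^\top\bar Du_i]\big|\le CSe^{b/2}/m_1$ for $1\le i\le r$.*

*Proof.* (1) The matrix $H-\rho u_0u_0^\top$ annihilates $u_0$, and $\langle Hx_l,u_0\rangle=0$ for all $l$. So when the modified recursion (8) is applied to $u_0$, the only source terms come from $w$. For the fixed seed, the observations range over a compact set, and the coefficients of (8) are bounded there. Induction shows that each modified Jacobian maps $u_0$ to $u_0+O(\delta)$, uniformly. Thus $p(0)=1+O(\delta)$.

(2) We use Gaussian hypercontractivity [24]: a polynomial $X$ of degree two in Gaussian variables satisfies $\|X\|_{L^\beta}\le(\beta-1)\|X\|_{L^2}$ for $\beta\ge2$.

Let $m'=\dim E_0$, and write $u_0=g/\|g\|$ with $g$ standard Gaussian on $E_0$. Split the symmetric part of the compression of a matrix $B$ to $E_0$ into a scalar part and a traceless part. Since $\|g\|$ is independent of $u_0$, for $2\le\beta\le2n$ we get
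$$\|u_0^\top Bu_0\|_{L^\beta}\le\Big(\frac1{\sqrt{m'}}+\frac{\sqrt2\,\beta}{m'}\Big)\|\Pi_0B\Pi_0\|_F\le\frac{3\|\Pi_0B\Pi_0\|_F}{\sqrt m}.$$
The fourth moments of the sphere also give $(\mathbb E\|Bu_0\|^4)^{1/4}\le3\|B\Pi_0\|_F/\sqrt m$. Put
$$Z_{\mathbf j}=\|\bar G_{j_q}u_0\|\,\|D_{j_1}^\top u_0\|\prod_{l<q}|u_0^\top G_{j_{l+1}j_l}u_0|.$$
Apply Hölder's inequality with exponent $4$ on the two end factors and $2(q-1)$ on the others. This gives $\mathbb E_{u_0}Z_{\mathbf j}\le3^{q+1}Y_{\mathbf j}$. There are at most $\binom nq$ chains of length $q$, so Cauchy–Schwarz and (4) give
$$\sum_{\mathbf j}(2\rho)^q\,\mathbb E_{u_0}Z_{\mathbf j}\le3\Sigma\Big(1+\frac{576\rho^2}{\sigma^2}\Big)^{n/2}\le3\Sigma e^{Cn\rho}\le3\Sigma e^{b/2}.\tag{14}$$
Also $\mathbb E_{u_0}|u_0^\top\bar Du_0|\le2\Sigma$. Since $|z-\rho|\le2\rho$, the expansion (10) yields $|p(z)|\le5e^{b/2}\mathbb E[\tau\Sigma]$.

(3) Reveal $w$ and $x_0$. Then, for $k=0,\dots,n$, reveal $U^\top x_k$ followed by all the vectors $\Pi_ix_k=U(P_iU^\top x_k)$. These determine the value and gradient at $x_k$, and hence the next iterate.

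Each step reveals the image of a known vector under $U$ or $U^\top$. Conditioning Haar measure on a coset of a compact group on such an image gives Haar measure on a coset of the stabilizer. At the end, $U$ is therefore uniform among the orthogonal matrices with the revealed restriction to
$$V=\operatorname{span}\{P_iU^\top x_k\}_{i,k}.$$
The revealed data determine $\tau$ and the whole function $A\mapsto\bar D[A]$, because the latter uses the Hessians $A+\nabla^2w(x_l)$.

Given these data, the vectors $e_i=U^\top u_i$ are independent of $U$. They are orthogonal to $V$ and lie in their respective coordinate blocks. Multiply $U$ on the right by the reflection that exchanges $e_0$ and $e_i$. This preserves the conditional law and exchanges $u_0$ and $u_i$. It leaves $H+(\lambda_i-\rho)u_0u_0^\top$ unchanged, since that matrix has eigenvalue $\lambda_i$ on both vectors. Therefore
$$p(\lambda_i)=\mathbb E\Big[\tau\,u_i^\top\bar D\big[H+(\lambda_i-\rho)u_0u_0^\top\big]u_i\Big].$$

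Expand by (10) and average over $u_i$ first. For fixed vectors $y,y'$,
$$\big|\mathbb E_{u_i}\langle u_i,y\rangle\langle y',u_i\rangle\big|\le2\|y\|\|y'\|/m_1.$$
So the term of a chain is at most $2\rho^qZ_{\mathbf j}/m_1$ in absolute value. Now apply (14). ∎

### A.6 Conclusion of the proof

Suppose $S<e^{b/2}/400$. By Lemma 4, the polynomial $p$ satisfies the hypotheses of Lemma 1. Hence
$$\Big(\frac1r\sum_{i=1}^rp(\lambda_i)^2\Big)^{1/2}>0.08.\tag{15}$$

The vector field $(1-\|x_0\|^2)\Pi_i\bar x$ is Lipschitz and vanishes on the unit sphere. The divergence theorem gives
$$\theta_i:=\frac1{m_1}\mathbb E\Big[\tau\operatorname{tr}\Big(\Pi_i\frac{\partial\bar x}{\partial x_0}\Big)\Big]=\frac{d+2}{m_1}\,\mathbb E\langle\Pi_ix_0,\Pi_i\bar x\rangle.$$
We have $\mathbb E\|\Pi_ix_0\|^2=m_1/(d+2)$. By Cauchy–Schwarz and (13),
$$\frac1r\sum_{i=1}^r\theta_i^2\le\frac{d+2}{rm_1}\,\mathbb E\|\bar x\|^2\le5\cdot3\cdot10^{-4}<0.04^2.\tag{16}$$

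It remains to compare $p(\lambda_i)$ with $\theta_i$. Let $\Pi_i'$ be the projection onto $E_i$. Then $\mathbb E_{u_i}[u_i^\top\bar Du_i]=\operatorname{tr}(\Pi_i'\bar D)/\dim E_i$, and
$$\Big\|\frac{\Pi_i'}{\dim E_i}-\frac{\Pi_i}{m_1}\Big\|_F^2=\frac1{\dim E_i}-\frac1{m_1}\le\frac{2(n+1)}{m_1^2}.$$
Combine this with $\|\bar D\|_F\le\sqrt d\,\Sigma$, estimate (7) and Lemma 4(3). We obtain
$$|p(\lambda_i)-\theta_i|\le\frac{CS}{m_1}\big(e^{b/2}+\sqrt{nd}+n\kappa\sqrt d\big)\le C\Big(\frac{\kappa e^b}{d}+\frac{\kappa^3e^{b/2}}{\sqrt d}\Big)\le C\sqrt{c_0}.$$
Here we used $1/m_1\le C\kappa/d$ and $e^b\le c_0d/\kappa^6$. For small $c_0$ the right side is below $0.04$, which contradicts (15) and (16). ∎

## Appendix B: Proofs of Proposition 1 and Theorems 3 and 4

**Lemma 5.** *Let $\ell\ge1$ and $\iota\ge0$. Suppose $y_1=z_0=x_0\in\mathbb B$, that (3) holds, and that for all $j\le k$ and all $u$,*
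$$\frac{2\ell}{L}\big(f(z_j)-f(u)\big)\le\|y_j-u\|^2-\|z_j-u\|^2+2\iota\|z_j-u\|.\tag{17}$$
*Put $R_k=R+2\iota k^2$. Then $z_k$ and $y_{k+1}$ lie within distance $R_k$ of $x^\star$, and*
$$f(z_k)-f^\star\le\frac{2LR_k^2}{\ell(k+1)^2}.$$

*Proof.* Let $t_j=(j+1)/2$, $s_0=x_0-x^\star$ and $s_j=t_jz_j-(t_j-1)z_{j-1}-x^\star$. Set $\mathcal E_0=\|s_0\|^2$ and
$$\mathcal E_j=\frac{2\ell}Lt_j^2\big(f(z_j)-f^\star\big)+\|s_j\|^2.$$
For $u=(1-1/t_j)z_{j-1}+x^\star/t_j$, we have
$$t_j(y_j-u)=s_{j-1},\qquad t_j(z_j-u)=s_j.\tag{18}$$
Multiply (17) by $t_j^2$, and use convexity together with $t_j(t_j-1)\le t_{j-1}^2$. This gives $\mathcal E_j\le\mathcal E_{j-1}+2\iota t_j\sqrt{\mathcal E_j}$. Hence $\sqrt{\mathcal E_j}\le\sqrt{\mathcal E_{j-1}}+2\iota t_j$, and so $\sqrt{\mathcal E_j}\le R_k$ for $j\le k$. This proves the error bound. By (18), $z_k$ and $y_{k+1}$ are convex combinations of the points $x^\star+s_j$ with $j\le k$, which proves the distance bound. ∎

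Smoothness and convexity give
$$f(z)\le f(u)+\langle\nabla f(y),z-u\rangle+\tfrac L2\|z-y\|^2.$$
So one step of size $1/L$ with gradient error at most $h$ satisfies (17) with $\ell=1$ and $\iota=h/L$. Exact steps do not increase $f$. Summing over $\ell$ of them gives (17) with $\iota=0$.

**Proof of Theorem 3.** Since $T\ge8\sqrt\kappa$, we have $2K\le16\kappa/T+2\le T$. Thus $\ell\ge T/(4K)$. The point $z_K$ is reached within $K(\ell+1)\le T$ iterations. By Lemma 5,
$$f(z_K)-f^\star\le\frac{2LR^2}{\ell K^2}\le\frac{8LR^2}{TK}\le\varepsilon.$$
A gradient step multiplies the Jacobian by $I-\nabla^2f/L$, which has norm at most one. An extrapolation at most triples the largest norm seen so far. There are $K-1\le8\kappa/T$ extrapolations. ∎

**Proof of Proposition 1.** Take a unit-rate Poisson process on $\mathbb R^d\times[0,\infty)$, viewed as centers with arrival times. Let $Q(g)$ be the earliest center within distance $h$ of $g$. After discarding a null set of outcomes, this is defined for all $g$.

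Let $\varrho(g)$ be the largest radius of an open ball about $g$ on which $Q$ is constant, with $\varrho(g)=0$ if there is no such ball. The function $\varrho$ is $1$-Lipschitz.

Put $s=\vartheta h/(2d)$. The earliest center within distance $h+s$ of $g$ lies within distance $h-s$ with probability
$$\Big(\frac{h-s}{h+s}\Big)^d\ge1-\vartheta.$$
In that event $\varrho(g)\ge s$.

Clip $4\varrho/s-2$ to $[0,1]$, and convolve it with a smooth probability density supported in the ball of radius $s/8$. The result $\gamma$ is smooth and $(4/s)$-Lipschitz. It equals $1$ where $\varrho\ge s$, and it vanishes where $\varrho=0$. ∎

**Proof of Theorem 4.** Fix $j\le K$ and regard $x_j-x_0$ as a function of $(g_1,\dots,g_j)$. There are two cases.

*Case 1: $K\gamma_i(g_i)<j-\frac34$ for some $i\le j$.* Then $\Gamma_j$ vanishes in a neighborhood. There $x_j=x_0$, so $D_j=I$.

*Case 2: $K\gamma_i(g_i)\ge j-\frac34$ for all $i\le j$.* Then each $Q_i(g_i)$ is locally constant, and so is each $y_{l+1}-x_0$ with $l\le j$. Also $\Gamma_l=1$ in a neighborhood for every $l<j$.

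In both cases $x_j-x_0$ is locally $C^\infty$ in the observations. So the method has the form (1), with smooth updates.

In Case 2 we have $x_l=y_{l+1}$ and $D_l=I$ for all $l<j$. Lemma 5 applies with $\ell=1$ and $\iota=R/(2K^2)$. It gives $\|y_{j+1}-x^\star\|\le2R$, hence $\|y_{j+1}-x_0\|\le3R$. Moreover,
$$D_j=I+(y_{j+1}-x_0)(\nabla_{x_0}\Gamma_j)^\top,\qquad \|\nabla_{x_0}\Gamma_j\|\le K\cdot3K\cdot\frac{8d}{\vartheta h}\cdot L=\frac{48K^6d}{R}.$$
Therefore $\|D_j\|_F\le\sqrt d+144K^6d\le C\kappa^3d$. The later gradient steps do not increase this norm.

In both cases $\|x_K-x^\star\|\le2R$. By (17) with $u=x^\star$, a further $\lceil2\kappa\rceil\le K^2$ gradient steps reach the target. Since $K\le4\sqrt\kappa$, this gives $N(\varepsilon)\le7\kappa$.

Finally, $g_j$ is independent of $(Q_j,\gamma_j)$. With probability at least $1-K\vartheta=1-1/K$, all the values $\gamma_j(g_j)$ equal $1$. Then $x_K=z_K$, and Lemma 5 gives $f(x_K)-f^\star\le8LR^2/(K+1)^2\le\varepsilon$. Hence
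$$\mathbb E_\omega N(\varepsilon)\le K+K^2/K\le8\sqrt\kappa.\qquad∎$$

## Appendix C: Proofs of Propositions 2 and 3

**Proof of Proposition 2.** Use the normalization and parameters of Appendix A, again with $b\ge3$. The first estimate in (6) needs only the time bound. It suffices to verify the other two with $S=C(1+\kappa^{5/2}M)$. The hypothesis gives $\mathcal G\le2+2M$, so only $\bar D$ remains.

Consider a run on $f=f^\eta$ and an index $k\ge1$ with $\pi_k>0$. For all $j<k$ we have $f(x_j)\ge f(x_k)+\pi_k\varepsilon/3$. Also $\|\nabla f(x_k)\|\le2\sqrt\varepsilon$. By smoothness, every earlier iterate is at distance greater than $s=\pi_k\sqrt\varepsilon/10$ from $x_k$. For a unit vector $v$, set
$$f_\pm(x)=f(x)\pm c\,a\,s\,\chi\big(\|x-x_k\|/s\big)\langle v,x-x_k\rangle.$$
For a small absolute $c$, the added term has Hessian of norm at most $a/2$ and absolute value at most $\varepsilon/100$. By (5), $f_\pm\in\mathcal F$ and $|\min f_\pm|\le\varepsilon/3$.

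The functions $f_\pm$ agree with $f$ near the earlier iterates and have the same value at $x_k$. So $x_k$ and $D_k$ are unchanged, and $k$ is still the stopping index for some target in $[\varepsilon,2\varepsilon]$. Subtracting the two adjoint vectors gives $c\,a\,s\|D_k^\top v\|\le2M$.

Since $v$ is arbitrary, $\pi_k\|D_k\|\le C\kappa^{3/2}M$. Summing over $k\le n\le\kappa$ gives
$$\|\bar D\|_F/\sqrt d\le1+C\kappa^{5/2}M.$$
The rest of Appendix A now applies unchanged. ∎

**Proof of Proposition 3.** We have $N(t)=\#\{k\ge0:\mu_k>t\}$. Integrating over $t$ gives
$$\bar N=\sum_{k\ge0}\min\{1,\max\{0,\ \mu_k/\varepsilon-1\}\}.$$
By Theorem 4, only terms with $k<7\kappa$ can be nonzero. Each term is locally Lipschitz in $x_0$, and differentiating almost everywhere gives the stated formula.

Where $\mu_k<2\varepsilon$, its gradient is almost everywhere $D_j^\top\nabla f(x_j)$ for an index $j$ attaining the minimum. There $\|\nabla f(x_j)\|\le2\sqrt{L\varepsilon}$. By Theorem 4,
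$$\|\nabla_{x_0}\bar N\|\le C\kappa\cdot\varepsilon^{-1}\sqrt{L\varepsilon}\cdot\kappa^3d=C\kappa^{9/2}d/R.$$
This bound is uniform in the seed. By Fubini's theorem, for almost every $x_0$ the function $\bar N$ is almost surely differentiable at $x_0$. Dominated convergence then allows the gradient and the expectation to be exchanged. ∎
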